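# OPTIMAL SAME-QUERY BIAS CORRECTION FOR ADAPTIVE ZEROTH-ORDER OPTIMIZERS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An adaptive optimizer driven by $q$ random finite differences produces biased updates and states. Corrected Same-Query Extrapolation (C-SQE) lowers this bias to $O(q^{-2})$ without changing the leading covariance, but its constants grow at least quadratically with the dimension $d$. We determine what the same queries can achieve in high dimension. For Adam, RMSProp and R-AdaZO, we obtain relative bias $e^{-cq}$ and covariance remainder $O(q^{-2})$, with constants independent of $d$. For regularized Muon on $d_1\times d_2$ matrices with $d_1\ge d_2$, we find a threshold. At total variance $O(d/q)$, the smallest worst-case bias is of constant order when $q\le c\sqrt{d_1d_2}$, and is $\exp(-\Theta(\min\{q,q^2/d_1\}))$ when $q\ge C\sqrt{d_1d_2}$. C-SQE and all its higher-order versions need $q\gtrsim d_1$. For general $C^K$ transitions in fixed dimension, the optimal bias is $(q\log q)^{-K/2}$. For the four optimizers, our correction also gives a stationarity bound with no sampling-bias floor.

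## 1 INTRODUCTION

Zeroth-order (ZO) methods train a model from loss values alone, usually with far fewer random directions per step than parameters (Malladi et al., 2023). The resulting gradient estimate is often passed to an adaptive optimizer (Chen et al., 2019; Shu et al., 2025; Lang et al., 2026), whose nonlinearity turns centered noise into bias.

Anonymous (2026) addresses this bias with C-SQE. Theorem 4.1 of that paper bounds the bias of the joint update and state by $C_bq^{-2}$ and retains the leading covariance. Its proof gives a constant $C_b$ that contains the squared total variance of one directional estimate. This total variance is $(d-1)\|\nabla F\|^2$ even for a noiseless, locally linear objective. The certified bias is therefore of order $(d/q)^2$ or larger, which leads to our first question.

> ***Q1*: Can the bias be corrected, with the leading covariance intact, when $q\ll d$?**

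We show that it can. Our method, *Polarized Same-Query correction (PSQ)*, approximates the transition by a polynomial and estimates that polynomial without bias. We control its covariance by evaluating the polynomial at a complex Gaussian perturbation. This comparison involves only the largest eigenvalue of the noise covariance, which does not grow with $d$.

> ***Q2*: What is the least bias that any use of the same queries can achieve?**

We prove lower bounds for arbitrary functions of the directions and function values. They match our upper bounds. In summary:

- **Coordinatewise optimizers.** For Adam, RMSProp and R-AdaZO, the optimal bias is $e^{-\Theta(q)}$ in every dimension. PSQ attains it with a dimension-free covariance remainder.
- **A threshold for Muon.** Order $\sqrt{d_1d_2}$ directions are necessary and sufficient for small bias at total variance $O(d/q)$. Above this threshold we determine the bias exponent, up to constants, for every aspect ratio.
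- **General transitions.** Under exactly the hypotheses of the C-SQE theorem, we improve $q^{-2}$ to $(q\log q)^{-2}$ and show that this order is optimal.
- **Convergence.** With projected states, PSQ has stationarity error $O(\sqrt{d/(qT)}+r^4)$ after $T$ steps at radius $r$. The $q^{-4}$ floor in the C-SQE bound disappears.

## 2 PRELIMINARIES AND RELATED WORK

### 2.1 Zeroth-Order Optimization

We use the model of Anonymous (2026), with objective $F(x)=\mathbb E_\xi f(x;\xi)$ on $\mathbb R^d$. At iteration $t$, take $q\ge2$ independent uniform directions $z_i\in\mathbb S^{d-1}$ and independent oracle samples $\xi_i$, and form

$$X_i=\frac d{2r}\big(f(x_t+rz_i;\xi_i)-f(x_t-rz_i;\xi_i)\big)z_i .$$

The symbols $\mathbb E_t$ and $\operatorname{Cov}_t$ condition on the history before these queries. Put $g_r=\mathbb E_tX_i$ and $\Sigma_r=\operatorname{Cov}_tX_i$. Unmarked norms are Euclidean or Frobenius, and $\|\cdot\|_*$ is the nuclear norm.

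**Assumption 2.1.** *$F\ge\underline F$, $\nabla F$ is $L$-Lipschitz, and $\nabla^2F$ is $L_H$-Lipschitz.*

**Assumption 2.2.** *Almost every $f(\cdot;\xi)$ is $G$-Lipschitz.*

### 2.2 Optimizer Transitions

A transition $\mathcal T_t=[\mathcal U_t;\mathcal S_t]$ maps a gradient input to an update and a next state. Write $J_r=D\mathcal T_t(g_r)$. All four optimizers have the form

$$\mathcal U_t(g)=\mathcal M_t(g)\,\varphi(\mathcal W_t(g)),\qquad \mathcal M_t(g)=(1-\gamma)m_t+\gamma g,\qquad \varphi(s)=(s+\epsilon^2)^{-1/2},$$

with $\gamma\in(0,1]$ and $\epsilon>0$.

**Coordinatewise optimizers.** All operations act entrywise, and $\mathcal W_t(g)=\beta v_t+(1-\beta)\mathcal N_t(g)^2$ with $\beta\in[0,1)$. Adam has $\mathcal N_t(g)=g$, and R-AdaZO has $\mathcal N_t=\mathcal M_t$. Both retain $\mathcal S_t=[\mathcal M_t;\mathcal W_t]$. RMSProp is Adam with $\gamma=1$ and retains only $\mathcal W_t$.

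**Regularized Muon.** Here $g$ and $m_t$ are $d_1\times d_2$ matrices, $d=d_1d_2$, $\mathcal W_t=\mathcal M_t^\top\mathcal M_t$ and $\mathcal S_t=\mathcal M_t$. The function $\varphi$ acts spectrally. The update commutes with transposition, so we assume $d_1\ge d_2$.

For $R\ge G$, let $\mathcal K_R$ be the set of states with $\|m\|_\infty\le R$ and $0\le v\le R^2$ entrywise. For Muon, the condition is $\|m\|_{\rm op}\le R$. Every feasible state belongs to some $\mathcal K_R$, and exact-gradient iterations from zero states stay in $\mathcal K_G$.

Our result for other optimizers uses the following condition.

**Assumption 2.3.** *$\mathcal T_t$ is $C^K$ on an open convex set $\mathcal D$ containing $\nabla F(x_t)$ and the support of $X_i$, with $\|D^j\mathcal T_t\|_{\rm op}\le M_j$ there for $1\le j\le K$.*

### 2.3 Related Work

**Bias in adaptive optimizers.** The closest work is Anonymous (2026), whose Appendix B also gives every fixed polynomial bias order under further smoothness, with dimension-dependent constants. Nayak et al. (2026) use cross-fitting and a leading-order correction for preconditioned optimizers. Kim & Fan (2026) correct Muon to any fixed order for Gaussian privacy noise of known scale. Our noise law is unknown, and our correction order grows with $q$.

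**Estimating functions of a mean.** Unbiased estimation of polynomials goes back to Halmos (1946) and Hoeffding (1948). Combining it with polynomial approximation, and the logarithmic gain this can bring, are ideas of Lepski et al. (1999) and Cai & Low (2011). Jiao & Han (2020) discuss the link between bias and polynomial approximation in the binomial model.

For scalar functionals in high dimension, Koltchinskii & Li (2023) and Chang & Kuchibhotla (2026) expand around a pilot estimate. Their efficiency results require the sample size to exceed an effective dimension. For isotropic matrix noise in operator norm, that dimension has order $d_1$. We use no pilot, go below $d_1$ samples for rectangular matrices, and control the whole output vector. Estimation of spectral moments from sublinear samples appears in Kong & Valiant (2017).

**Proof tools.** We use the Gaussian norm identity of Bargmann (1961) and the spherical concentration argument of Shamir (2017). The scale $\sqrt{d_1d_2}$ also governs detection in spiked rectangular models (El Alaoui & Jordan, 2018). Our lower bound adapts orthogonal likelihood expansions (Kunisky et al., 2019) to the mean of an arbitrary estimator.

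## 3 POLARIZED TRANSITION ERROR AND PROPOSED METHOD

### 3.1 Polarized Transition Error

Let $P(g)=\sum_{j=0}^qA_j[g,\dots,g]$ be a polynomial map, with each $A_j$ symmetric and multilinear. Its *polarization* is

$$\widehat P=\sum_{j=0}^q\binom qj^{-1}\sum_{i_1<\dots<i_j}A_j[X_{i_1},\dots,X_{i_j}].$$

Write $J_P=DP(g_r)$ and $\mathcal R_P(\zeta)=P(g_r+\zeta)-P(g_r)-J_P\zeta$. Let $Z\in\mathbb C^d$ have independent standard complex Gaussian entries, so $\mathbb E|Z_j|^2=1$ and $\mathbb EZ_j^2=0$. Transposes never include conjugation.

**Theorem 3.1 (Gaussian comparison).** *Suppose $\|\Sigma_r\|_{\rm op}\le\sigma^2$, and set $\tau^2=e\sigma^2/q$. Then $\mathbb E_t\widehat P=P(g_r)$ and*

$$\operatorname{Cov}_t\widehat P=q^{-1}J_P\Sigma_rJ_P^\top+\Omega,\qquad 0\le w^\top\Omega w\le\mathbb E|w^\top\mathcal R_P(\tau Z)|^2 \tag{1}$$

*for every real $w$. Moreover,*

$$\operatorname{tr}\operatorname{Cov}_t\widehat P\le\mathbb E\|P(g_r+\tau Z)-P(g_r)\|^2. \tag{2}$$

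By Lemma A.1, we may take $\sigma$ to be an absolute multiple of $G$, and we do so throughout.

The perturbation being complex matters for Muon. For a real Gaussian matrix, $\|Z^\top Z\|_{\rm op}$ has order $d_1$. For a complex one, $Z^\top Z$ is centered and its norm is $O(\sqrt{d_1d_2})$.

### 3.2 Polarized Same-Query Correction

Set $\Lambda=R^2+\epsilon^2$ and $\vartheta=R^2/\Lambda<1$. We use the truncated binomial series familiar from iterative orthogonalization (Björck & Bowie, 1971):

$$p_k(s)=\Lambda^{-1/2}\sum_{l=0}^k\binom{2l}l4^{-l}\Big(\frac{R^2-s}\Lambda\Big)^l.$$

The coefficients $\binom{2l}l4^{-l}$ are positive and decreasing, and the full series equals $\varphi$. Hence, on $[0,R^2]$,

$$\Lambda^{-1/2}\le p_k\le\varphi\le\epsilon^{-1},\qquad \varphi-p_k\le\vartheta^{k+1}\varphi. \tag{3}$$

For $2k+1\le q$, the PSQ output $\mathcal T^{\rm PSQ}_t$ is the polarization of

$$P(g)=\big[\mathcal M_t(g)\,p_k(\mathcal W_t(g));\ \mathcal S_t(g)\big].$$

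It uses the same $2q$ function values as C-SQE. Appendix B explains how to evaluate it.

## 4 THEORY

Define

$$q_*=q\quad\text{for coordinatewise optimizers},\qquad q_*=\min\{q,q^2/d_1\}\quad\text{for Muon}.$$

All proofs are in Appendix A.

### 4.1 Joint Transition Guarantees

**Theorem 4.1 (Joint bias and covariance of PSQ).** *There are positive constants $\alpha,c,C,C_1$, depending only on $G,R,\epsilon$, with the following property. Let Assumption 2.2 hold, let the incoming state lie in $\mathcal K_R$, and take $k=\lfloor\alpha q_*\rfloor$. For Muon, suppose also that $q\ge C_1\sqrt{d_1d_2}$. Then*

$$\|\mathbb E_t\mathcal T^{\rm PSQ}_t-\mathcal T_t(g_r)\|\le e^{-cq_*}\|\mathcal U_t(g_r)\|.$$

*The covariance error $\Xi=\operatorname{Cov}_t\mathcal T_t^{\rm PSQ}-q^{-1}J_r\Sigma_rJ_r^\top$ satisfies*

$$\begin{aligned}
&\text{Adam, RMSProp, R-AdaZO:}&&\|\Xi\|_{\rm op}\le Cq^{-2},\\
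&\text{Muon:}&&\|\Xi\|_{\rm op}\le Cd_1q^{-2},\qquad \|\Xi\|_*\le C\,\frac dq\cdot\frac{\sqrt d}q .
\end{aligned}$$

*In all four cases, $\operatorname{tr}\operatorname{Cov}_t\mathcal T_t^{\rm PSQ}\le Cd/q$.*

For Muon, the nuclear-norm error is negligible on the total-variance scale $d/q$ as soon as $q\gg\sqrt d$. The state block is exactly unbiased for every optimizer, but a second-moment entry can be negative. Clipping such entries costs little.

**Corollary 4.1 (Nonnegative states).** *For a coordinatewise optimizer, suppose every entry of $\mathcal W_t(g_r)$ is at least $\nu>0$ and $q\ge C_\nu\log(2d)$. Replace negative second-moment entries by zero. This adds at most $e^{-c_\nu q}$ to the bias and leaves $\|\Xi\|_{\rm op}\le C_\nu q^{-2}$. The constants depend only on $G,R,\epsilon,\nu$.*

Corollary 4.1 of Anonymous (2026) requires the same positivity. The next theorem needs no special form of the transition.

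**Theorem 4.2 (General transitions).** *Under Assumptions 2.2 and 2.3 with $K\ge3$, there is a polynomial $P$ of degree at most $q$, chosen without knowledge of the oracle law, such that*

$$\|\mathbb E_t\widehat P-\mathcal T_t(g_r)\|\le C(q\log q)^{-K/2},\qquad \|\operatorname{Cov}_t\widehat P-q^{-1}J_r\Sigma_rJ_r^\top\|_{\rm op}\le Cq^{-2}.$$

*Here $C$ depends only on $G,K,\mathcal D,M_1,\dots,M_K$ and the input and output dimensions.*

### 4.2 Matching Lower Bounds

A *same-query rule* is any integrable, possibly randomized, function $a$ of the directions and the $2q$ function values. Fix $r\in(0,1]$ and $G,L,L_H>0$. Call an oracle *admissible* if it satisfies Assumptions 2.1 and 2.2 with these constants. At zero incoming state, define

$$b(a)=\sup_{\text{admissible oracles}}\|\mathbb E_ta-\mathcal U_t(g_r)\|,\qquad V(a)=\sup_{\text{admissible oracles}}\operatorname{tr}\operatorname{Cov}_ta.$$

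**Theorem 4.3 (Lower bounds).** *Fix $V_0>0$. In (a)–(c), the positive constants $c,C$ depend only on $G,\epsilon,V_0$ and the optimizer coefficients.*

*(a) For each of the four optimizers, every rule has $b(a)\ge e^{-Cq}$.*

*(b) For Muon, every rule with $V(a)\le V_0d/q$ satisfies*

$$b(a)\ge c\quad\text{if }q\le c\sqrt d,\qquad\qquad b(a)\ge e^{-Cq_*}\quad\text{if }q\ge\sqrt d.$$

*(c) For Muon, if $\|a\|_{\rm op}\le B$ always, where $B\ge1$, then $b(a)\ge c$ whenever $q\le cd_1/B^2$.*

*(d) For each $K\ge3$ and all large $q$, some transition with $\mathcal D=\mathbb R^d$ and $M_1=\dots=M_K=1$ forces $b(a)\ge c_{K,G}(q\log q)^{-K/2}$ for every rule with $V(a)\le1$.*

At zero state, $\|\mathcal U_t(g_r)\|\le G/\epsilon$. For a sufficiently large fixed $V_0$, Theorems 4.1 and 4.3 thus give the following rates, up to constant prefactors.

| Optimizer | Directions | Least bias with $V(a)\le V_0d/q$ |
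|---|---|---|
| Adam, RMSProp, R-AdaZO | any $q\ge2$, any $d$ | $e^{-\Theta(q)}$ |
| Muon | $q\le c\sqrt{d_1d_2}$ | $\Theta(1)$ |
| Muon | $q\ge C_1\sqrt{d_1d_2}$ | $e^{-\Theta(\min\{q,\,q^2/d_1\})}$ |

Part (c) applies to C-SQE with $B=3$. The weights of its order-$n$ extension have generating polynomial $\prod_{h=1}^{n-1}(2^h-x)/(2^h-1)$, so their absolute sum is below $9$ for every $n$. When $\sqrt{d_1d_2}\ll q\ll d_1$, all these extrapolations therefore have constant worst-case bias, while the bias of PSQ tends to zero.

### 4.3 Convergence Guarantees

Start from zero states and set $x_{t+1}=x_t-\eta a_t$, where $a_t$ is the PSQ update. Retain the Euclidean projection of the PSQ state onto $\mathcal K_R$. This projection clips entries or singular values.

**Theorem 4.4 (Convergence without a sampling floor).** *Let Assumptions 2.1 and 2.2 hold, with $r\le1$, $T\ge\max\{1,q/d\}$, and $q,k$ as in Theorem 4.1. Take $\eta=c_0\sqrt{q/(dT)}$ for a sufficiently small $c_0>0$. Except for RMSProp, take $\gamma=\sqrt{q/(dT)}$. Then all four optimizers satisfy*

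$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2\le C\Big(\sqrt{\frac d{qT}}+r^4\Big),$$

*where $c_0,C$ depend only on $G,R,\epsilon,L,L_H$ and $F(x_0)-\underline F$.*

The C-SQE bound is $C(d)[(qT)^{-1/2}+q^{-4}+r^4]$. Our leading term is that of ZO-SGD (Ghadimi & Lan, 2013). Floors can also be removed by large momentum (Guo et al., 2021) or a delayed preconditioner (Taniguchi et al., 2024). Theorem 4.4 shows that this rate is compatible with the optimal update accuracy of Theorem 4.1.

## 5 CONCLUSION

The number of directions needed to correct optimizer-induced bias depends on how the optimizer couples coordinates. It is independent of dimension for coordinatewise normalization, and of order $\sqrt{d_1d_2}$ for regularized orthogonalization. Polarization attains the optimal bias exponent, up to constants, in both cases.

**Limitations.** The stabilizer is fixed, and our constants deteriorate as $R/\epsilon$ grows. The Muon threshold is located only up to a constant factor. The lower bounds concern independent spherical directions and fixed optimizer coefficients. Our evaluation procedure for Muon is exponential in the polynomial degree. We report no experiments.

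## A PROOFS

We condition on the history and drop the index $t$ until Appendix A.6. The constants $c,C$ may change between occurrences. Standard concentration and net estimates are taken from Vershynin (2018, Chapters 2–5).

Let $F_r$ be the average of $F$ over balls of radius $r$. We use the standard smoothing facts in Lemma A.1 of Anonymous (2026). Under Assumption 2.2, $g_r=\nabla F_r(x_t)$ and $\|\nabla F_r\|\le G$. With Assumption 2.1 as well, $F_r$ is $L$-smooth, $\underline F\le F_r\le F+Gr$, and $\|\nabla F_r-\nabla F\|\le L_Hr^2/2$.

**Lemma A.1.** *For every unit $w$, the variable $w^\top X_i$ has subexponential norm at most $CG$, with $C$ absolute. In particular, $\|\Sigma_r\|_{\rm op}\le CG^2$.*

*Proof.* For fixed $\xi$, the function $y(z)=[f(x+rz;\xi)-f(x-rz;\xi)]/(2r)$ is odd and $G$-Lipschitz. By concentration on the sphere, $\sqrt d\,y(z)$ and $\sqrt d\,w^\top z$ have subgaussian norms at most $CG$ and $C$. Their product is $w^\top X_i$. The resulting bound is uniform in $\xi$. ∎

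### A.1 Proof of Theorem 3.1

A symmetric map that is affine in each of its $q$ arguments is determined by its restriction to the diagonal. We may therefore polarize the Taylor expansion of $P$ at $g_r$. With $b_j=w^\top D^jP(g_r)/j!$, this gives

$$w^\top\widehat P=\sum_{j=0}^q\binom qj^{-1}\sum_{|I|=j}b_j[(X_i-g_r)_{i\in I}].$$

Terms indexed by different sets are orthogonal, and those with $I\ne\emptyset$ are centered. This proves the mean formula. The terms with $j=1$ give the leading covariance, and those with $j\ge2$ give $\Omega\succeq0$.

Regard $b_j$ as a tensor with its Euclidean norm. The order-$j$ part has variance

$$\binom qj^{-1}\langle b_j,\Sigma_r^{\otimes j}b_j\rangle\le\frac{j!\,\sigma^{2j}\|b_j\|^2}{q(q-1)\cdots(q-j+1)}\le j!\,\tau^{2j}\|b_j\|^2.$$

The last step holds because the factors in the denominator have geometric mean at least $(q!)^{1/q}\ge q/e$.

Distinct monomials $Z^{\mathbf n}$ are orthogonal, with $\mathbb E|Z^{\mathbf n}|^2=\mathbf n!$. Hence the variables $b_j[\tau Z,\dots,\tau Z]$ are orthogonal, with second moments $j!\tau^{2j}\|b_j\|^2$. Summing over $j\ge2$ proves (1). Summing over $j\ge1$ and an orthonormal basis of vectors $w$ proves (2). ∎

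### A.2 Proof of Theorem 4.1

We will choose $\alpha\le1/3$, which ensures $2k+1\le q$. The spectrum, or the set of entries, of $\mathcal W(g_r)$ lies in $[0,R^2]$. Applying (3) to singular values or entries bounds the update bias by $\vartheta^{k+1}\|\mathcal U(g_r)\|$. Since the state is unbiased, the bias claim follows.

For the covariance, Steps 1–3 treat a single $d_1\times d_2$ block. It is either the Muon matrix or one coordinate of a coordinatewise optimizer. In these steps $d=d_1d_2$ is the block size and $q\ge C_1\sqrt d$. Let $U=\mathcal M\,p_k(\mathcal W)$ be the update polynomial, and put

$$M=\mathcal M(g_r),\qquad A=\mathcal W(g_r),\qquad E=\gamma\tau Z.$$

In both cases $\mathcal W(g_r+\tau Z)=A+\Delta$, where

$$\Delta=\Delta_1+\Delta_2,\qquad\Delta_1=\kappa\mu\tau(N^\top Z+Z^\top N),\qquad\Delta_2=\kappa\mu^2\tau^2Z^\top Z.$$

For Muon, $(\kappa,\mu,N)=(1,\gamma,M)$. For a coordinate, $\kappa=1-\beta$, $N=\mathcal N(g_r)$, and $\mu$ is the slope of $\mathcal N$. Thus $\kappa,\mu\le1$ and $\|M\|_{\rm op},\|N\|_{\rm op}\le R$.

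**Step 1: derivatives of $p_k$.** Set $\vartheta_1=(1+\vartheta)/2$ and

$$\delta_+=(\|\Delta\|_{\rm op}-\epsilon^2/2)_+,\qquad H=e^{2k\delta_+/\Lambda}.$$

For $s\in[0,1]$, the matrix $Y=(R^2I-A-s\Delta)/\Lambda$ satisfies

$$\|Y\|_{\rm op}\le\vartheta_1+\delta_+/\Lambda\le\vartheta_1e^{2\delta_+/\Lambda}.$$

The $j$-th derivative of $Y^l$ is a sum of at most $l^j$ matrix products, and $\sum_ll^2\vartheta_1^l<\infty$. Therefore

$$\|D^jp_k(A+s\Delta)\|\le CH,\qquad j=0,1,2. \tag{4}$$

This multilinear bound holds with all arguments and the output in operator norm. It also holds with one argument and the output in Frobenius norm.

**Step 2: size of $\Delta$.** Fix real unit vectors $u,v\in\mathbb R^{d_2}$. The variable $u^\top N^\top Zv$ is complex Gaussian with variance at most $R^2$. Also,

$$u^\top Z^\top Zv=\sum_{i=1}^{d_1}(Zu)_i(Zv)_i$$

is a sum of independent variables with bounded subexponential norms. They are centered because $\mathbb EZ_{ij}Z_{il}=0$ for all $j,l$.

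Apply the Gaussian tail bound and Bernstein's inequality to real and imaginary parts, and take a union bound over two $1/4$-nets of size at most $9^{d_2}$. For $y\ge0$, with probability at least $1-Ce^{-y}$,

$$\|\Delta_1\|_{\rm op}\le C\sqrt{\frac{d_2+y}q},\qquad \|\Delta_2\|_{\rm op}\le C\frac{\sqrt{d_1(d_2+y)}+d_2+y}q.$$

With $x=(d_2+y)/q_*$, these bounds imply $\|\Delta\|_{\rm op}\le C(\sqrt x+x)\le\epsilon^2/4+C'x$. Choose

$$C_1=\max\{1,4C'/\epsilon^2\},\qquad \alpha=\min\{1/3,\ 1/C_1,\ \Lambda/(24C')\}.$$

Then

$$\chi:=d_2/q_*=\max\{d_2/q,\ d/q^2\}\le\sqrt d/q\le1/C_1.$$

On the event above, $\delta_+\le C'y/q_*$, and so $H\le e^{y/12}$. Write $|\cdot|_6$ for the $L^6$ norm of a random variable. Integrating the tails gives

$$|H|_6\le C,\qquad\big|\|\Delta\|_{\rm op}\big|_6\le C\sqrt\chi,\qquad\big|\|\Delta_2\|_{\rm op}\big|_6\le C\sqrt d/q. \tag{5}$$

**Step 3: the block remainder.** We have

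$$\mathcal R_U(\tau Z)=E[p_k(A+\Delta)-p_k(A)]+M[p_k(A+\Delta)-p_k(A)-Dp_k(A)\Delta]+M\,Dp_k(A)\Delta_2.$$

By (4) and $\|M\|\le R\sqrt{d_2}$, its norm is at most

$$CH\big(\|E\|\,\|\Delta\|_{\rm op}+\sqrt{d_2}\,\|\Delta\|_{\rm op}^2+\sqrt{d_2}\,\|\Delta_2\|_{\rm op}\big).$$

Since $\big|\|E\|\big|_6\le C\gamma\sqrt{d/q}$, Hölder's inequality and (5) yield

$$\mathbb E\|\mathcal R_U(\tau Z)\|^2\le C\Big(\frac dq\chi+d_2\chi^2+\frac{d_2d}{q^2}\Big)\le C\frac dq\chi. \tag{6}$$

Here we used $d_2\chi\le d/q$ and $d_2/q\le\chi$. In the same way, the identity

$$U(g_r+\tau Z)-U(g_r)=E\,p_k(A+\Delta)+M[p_k(A+\Delta)-p_k(A)]$$

and (2) give

$$\operatorname{tr}\operatorname{Cov}\widehat U\le C(\gamma^2d/q+\|M\|^2). \tag{7}$$

For a coordinate with $q<C_1$, we have $k=0$ and $U$ is affine, so (6) and (7) still hold. By summation, (7) also holds for the full coordinatewise update.

**Step 4: the leading term.** On each block,

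$$DU(g_r)\zeta=\gamma\zeta\,p_k(A)+\kappa\mu M\,Dp_k(A)[N^\top\zeta+\zeta^\top N].$$

The same formula with $\varphi$ in place of $p_k$ gives $D\mathcal U(g_r)$. Summing the power series and its tail shows that

$$\|J_P\|_{\rm op}+\|J_r\|_{\rm op}\le C,\qquad\|J_P-J_r\|_{\rm op}\le C\vartheta_1^k\le C/q_*.$$

Replacing $J_P$ by $J_r$ in (1) thus changes the leading term by a matrix of rank at most $2d$ and operator norm at most $C/(qq_*)$. This is within all the claimed bounds, because for Muon $1/q_*\le\chi\le\sqrt d/q\le d_1/q$. It remains to bound $\Omega$.

**Step 5: coordinatewise optimizers.** Group the update and state outputs by coordinate. Their remainders $\mathcal R_j(\tau Z_j)$ are independent. They are also centered, being polynomials in $Z_j$ without constant term.

The first-moment remainder is zero, and the second-moment remainder is $\Delta_2$. Together with (6), this gives $\mathbb E\|\mathcal R_j\|^2\le Cq^{-2}$. Hence

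$$\mathbb E|w^\top\mathcal R_P(\tau Z)|^2=\sum_j\mathbb E|w_j^\top\mathcal R_j|^2\le Cq^{-2}\|w\|^2,$$

and $\|\Omega\|_{\rm op}\le Cq^{-2}$.

**Step 6: Muon.** The state is affine, so (6) gives $\|\Omega\|_*=\operatorname{tr}\Omega\le Cd^{3/2}/q^2$.

For the operator norm, fix a real matrix $W$ with $\|W\|=1$ and let $h(X)=\operatorname{tr}(W^\top Xp_k(X^\top X))$. Cyclicity of the trace gives

$$\nabla h(X)=Wp_k(X^\top X)+X\,Dp_k(X^\top X)[X^\top W+W^\top X].$$

Orthogonality of monomials shows that $\mathbb E|Q(Z)|^2\le\mathbb E\|\nabla Q(Z)\|^2$ for every polynomial $Q$ with $Q(0)=0$. Consequently,

$$\mathbb E|\operatorname{tr}W^\top\mathcal R_U(\tau Z)|^2\le\tau^2\,\mathbb E\|\nabla h(M+E)-\nabla h(M)\|^2.$$

Put $B_0=M^\top W+W^\top M$ and $B_1=E^\top W+W^\top E$. By (4),

$$\|\nabla h(M+E)-\nabla h(M)\|\le CH\big(\|\Delta\|_{\rm op}+\|E\|_{\rm op}\|B_0+B_1\|+\|B_1\|\big).$$

We have $\|B_0\|\le2R$. Gaussian moment bounds give $\big|\|B_1\|\big|_6\le C\sqrt{d_2/q}\le C$ and $\big|\|E\|_{\rm op}\big|_6\le C\sqrt{d_1/q}$. Hölder's inequality and (5) now give $\|\Omega\|_{\rm op}\le Cd_1/q^2$.

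In all cases, the total-variance bound follows by taking traces in (1). ∎

### A.3 Proof of Corollary 4.1

Fix a coordinate. Let $e_i$ be that coordinate of $X_i-g_r$, and let $\delta=q^{-1}\sum_ie_i$. The polarized second moment is

$$\widetilde v=A+2\kappa\mu N\delta+\kappa\mu^2\frac{q^2\delta^2-\sum_ie_i^2}{q(q-1)}\ \ge\ \nu-2R|\delta|-2\,\frac{\max_i|e_i|}q\cdot\frac{\sum_i|e_i|}q.$$

Fix $s>0$. By Lemma A.1, Bernstein's inequality and a union bound, the inequalities

$$|\delta|\le s,\qquad\max_i|e_i|\le sq,\qquad\sum_i|e_i|\le CGq$$

hold together with probability at least $1-C_se^{-c_sq}$. For $s$ small in terms of $\nu$, they imply $\widetilde v\ge0$.

The fourth moment of $\widetilde v$ is bounded, so Cauchy–Schwarz gives $\mathbb E(\widetilde v_-)^2\le Ce^{-cq}$. The full clipping correction $Y$ therefore satisfies $\mathbb E\|Y\|^2\le Cde^{-cq}\le e^{-2c_\nu q}$. It changes the mean by at most $e^{-c_\nu q}$. Since the unclipped covariance has bounded operator norm, Cauchy–Schwarz bounds the change in covariance by $Ce^{-c_\nu q}$. ∎

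### A.4 Proof of Theorem 4.2

The bounded convex domain $\mathcal D\cap\{\|g\|<2G\}$ contains $g_r$. Subtract a constant so that $\mathcal T$ vanishes at one of its points. Stein's extension theorem (1970, Chapter VI, Theorem 5) provides a bounded extension operator from $W^{K,\infty}$ of this domain to $W^{K,\infty}(\mathbb R^d)$. Denote the extension by $\mathcal T$ again.

Choose a real Schwartz kernel $\phi$ whose Fourier transform is supported in the unit ball and equals one near zero. Set

$$\omega^2=\frac{\log q}{4\tau^2},\qquad S=\mathcal T*\omega^d\phi(\omega\,\cdot).$$

All moments of $\phi$ of positive order vanish, so Taylor's formula gives

$$\|S-\mathcal T\|_\infty\le C\omega^{-K},\qquad\|DS-D\mathcal T\|_\infty\le C\omega^{1-K}\le C/q. \tag{8}$$

The Paley–Wiener bound $|\phi(\zeta)|\le C(1+\|\zeta\|)^{-d-1}e^{\|\operatorname{Im}\zeta\|}$ shows that $S$ is entire, with $\|D^jS(\zeta)\|\le Ce^{\omega\|\operatorname{Im}\zeta\|}$ for $j\le3$. Thus

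$$\|\mathcal R_S(\zeta)\|\le C\|\zeta\|^2+C\|\zeta\|^3e^{\omega\|\zeta\|}.$$

Using $\mathbb Ee^{s\|Z\|}\le2^de^{s^2/2}$ and Cauchy–Schwarz, we obtain

$$\mathbb E\|\mathcal R_S(\tau Z)\|^2\le C\tau^4+C\tau^6e^{4\omega^2\tau^2}\le Cq^{-2}. \tag{9}$$

Let $P$ be the degree-$q$ Taylor polynomial of $S$ at zero. Cauchy's estimate for $s\mapsto S(s\zeta)$ on $|s|=2$ gives $\|(P-S)(\zeta)\|\le C2^{-q}e^{2\omega\|\zeta\|}$. Since $\omega\asymp\sqrt{q\log q}$, the value and derivative of $P-S$ at $g_r$ are $O(e^{-cq})$. So is the $L^2$ norm of $(P-S)(g_r+\tau Z)$. Hence (8) at $g_r$ and (9) hold with $P$ in place of $S$, and Theorem 3.1 completes the proof. ∎

### A.5 Proof of Theorem 4.3

Averaging over a rule's internal randomness preserves its mean and cannot increase its variance or its operator-norm bound. We therefore consider deterministic rules.

**The oracles.** Take $f(x;\xi)=G\phi_0(\langle\xi,x-x_t\rangle)$ with $\|\xi\|=1$. Here $\phi_0$ is smooth, bounded, $1$-Lipschitz and equal to the identity on $[-1,1]$. By dilation, its second and third derivatives can be made small enough that every law of $\xi$ is admissible. Then $g_r=G\,\mathbb E\xi$, and the observations are equivalent to the pairs $(z_i,y_i)$ with $y_i=\langle\xi_i,z_i\rangle$.

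Let $\theta$ be a coordinate vector or, for Muon, a rank-one matrix of unit norm. At zero state,

$$\langle\mathcal U(G\lambda\theta),\theta\rangle=\psi(\lambda):=\frac{a_0\lambda}{\sqrt{\lambda^2+a_1^2}},$$

where $a_0,a_1>0$ depend only on $G,\epsilon$ and the optimizer coefficients.

**Lemma A.2.** *For $n\ge1$, every polynomial of degree at most $n$ differs from $\psi$ by at least $e^{-C_2n}$ somewhere on $[-1/2,1/2]$. The constant $C_2$ depends only on $a_0,a_1$.*

*Proof.* For $|x|\le1$ and $s>0$, with $T_j$ the Chebyshev polynomials,

$$\psi(x/2)=\frac{2a_0}\pi\int_0^\infty\frac{x\,du}{x^2+4a_1^2+u^2},$$

$$\frac x{x^2+s^2}=\frac2{\sqrt{1+s^2}}\sum_{l\ge0}(-1)^l\big(\sqrt{1+s^2}-s\big)^{2l+1}T_{2l+1}(x).$$

For a fixed odd index $j$, the contributions of all $u$ have the same sign. Keeping only $u\le1$ shows that the $j$-th Chebyshev coefficient of $\psi(x/2)$ has magnitude at least $ce^{-Cj}$. If $j>n$, this magnitude is at most twice the uniform error of any degree-$n$ polynomial. Take the odd $j\in\{n+1,n+2\}$. ∎

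**Part (a).** Let $\xi_i=s_i\theta$, where the $s_i$ are independent signs of mean $\lambda$. Then

$$h(\lambda):=\mathbb E_\lambda\langle a,\theta\rangle=\mathbb E_0\Big[\langle a,\theta\rangle\prod_{i=1}^q(1+\lambda s_i)\Big] \tag{10}$$

is a polynomial of degree at most $q$. Since $|h-\psi|\le b(a)$, Lemma A.2 gives $b(a)\ge e^{-C_2q}$.

**Part (d).** Use (10) with $\theta=e_1$. If $V(a)\le1$, Cauchy–Schwarz bounds the $j$-th coefficient of $h$ by $\binom qj^{1/2}\le(eq/j)^{j/2}$ for $j\ge1$. Set

$$n=\lceil K\log q\rceil,\qquad\lambda_0=\tfrac18\sqrt{n/q},\qquad\omega=\frac{(n+1)\pi}{G\lambda_0}\asymp\sqrt{q\log q}.$$

For large $q$, we have $\lambda_0\le1\le\omega$. On $[0,\lambda_0]$, the terms of $h$ of degree above $n$ sum in absolute value to at most $\sum_{j>n}4^{-j}\le q^{-K}$.

Take the stateless transition $\mathcal U(g)=\omega^{-K}\cos(\omega g_1)e_1$. Its derivatives of orders $1,\dots,K$ are bounded by one. The first coordinate of $\mathcal U(G\lambda e_1)$ alternates between $\pm\omega^{-K}$ at $n+2$ points of $[0,\lambda_0]$. No polynomial of degree at most $n$ matches all these signs. Hence $b(a)\ge\omega^{-K}-q^{-K}$, which proves (d).

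**A spherical family for (b) and (c).** We may assume $d\ge5$. For $d\le4$, the constant-bias claims are vacuous when $c$ is small, and the remaining claim follows from (a).

Let $\Gamma_\ell$ be the Gegenbauer polynomial for $\mathbb S^{d-1}$, normalized by $\Gamma_\ell(1)=1$. Let $\mathsf N_\ell$ be the dimension of the degree-$\ell$ spherical harmonics. We use the following classical facts (Atkinson & Han, 2012, Chapter 2).

1. The functions $\sqrt{\mathsf N_\ell}\,\Gamma_\ell$ form an orthonormal basis for the law of one coordinate of a uniform $z$.
2. $\mathbb E_z[\Gamma_\ell(\langle\theta,z\rangle)\Gamma_\ell(\langle\theta',z\rangle)]=\Gamma_\ell(\langle\theta,\theta'\rangle)/\mathsf N_\ell$.
3. If $\xi$ is uniform on $\{\xi\in\mathbb S^{d-1}:\langle\xi,\theta\rangle=\lambda\}$, then $\mathbb E_\xi\Gamma_\ell(\langle\xi,z\rangle)=\Gamma_\ell(\lambda)\Gamma_\ell(\langle\theta,z\rangle)$.
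4. $\Gamma_\ell(x)=\mathbb E_w(x+i\sqrt{1-x^2}\,w)^\ell$, where $w$ is one coordinate of a uniform point on $\mathbb S^{d-2}$.

For $|\lambda|\le1/2$, Fact 4 and Jensen's inequality give

$$\sum_{\ell\ge0}\Gamma_\ell(\lambda)^2\le\frac1{1-\lambda^2}\,\mathbb E\frac1{1-w^2}=\frac1{1-\lambda^2}\cdot\frac{d-3}{d-4}<3. \tag{11}$$

Let $\mathbb P_{\lambda,\theta}$ be the law of $(z,y)$ when $\xi$ is distributed as in Fact 3. For this oracle, $g_r=G\lambda\theta$. Let $\mathbb Q$ be the law of $(z,y)$ when $\xi$ is uniform on the whole sphere. Under $\mathbb Q$, $z$ and $y$ are independent. Define

$$e_\ell^\theta(z,y)=\mathsf N_\ell\,\Gamma_\ell(\langle\theta,z\rangle)\Gamma_\ell(y).$$

Facts 1–3 give

$$\mathbb E_{\mathbb Q}[e_\ell^\theta e_{\ell'}^{\theta'}]=\mathbf 1_{\ell=\ell'}\Gamma_\ell(\langle\theta,\theta'\rangle),\qquad\frac{d\mathbb P_{\lambda,\theta}}{d\mathbb Q}=\sum_{\ell\ge0}\Gamma_\ell(\lambda)e_\ell^\theta. \tag{12}$$

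To justify the second identity, note that the series converges in $L^2(\mathbb Q)$ by (11). It assigns the correct integral to every product of a continuous function of $z$ and a polynomial in $y$, and these integrals determine the measure.

**Lemma A.3.** *Let $\theta,\theta'$ be independent draws from any prior on the unit sphere, independent of $w$, and put $\rho=\langle\theta,\theta'\rangle$. Define $h(\lambda)=\mathbb E_\theta\mathbb E_{\lambda,\theta}\langle a,\theta\rangle$. For $1\le n\le q$, there is a polynomial $h_n$ of degree at most $n$ such that, on $[-1/2,1/2]$,*

$$|h-h_n|^2\le V(a)\sum_{j=n+1}^{q+1}\Big(\frac{2eq}j\Big)^j\,\mathbb E(|\rho|+|w|)^{j+1}.$$

*Proof.* For $\boldsymbol\ell\in\mathbb N_0^q$, write $|\boldsymbol\ell|=\sum_i\ell_i$, $\Gamma_{\boldsymbol\ell}=\prod_i\Gamma_{\ell_i}$ and

$$\Phi_{\boldsymbol\ell}=\mathbb E_\theta\Big[\theta\prod_{i=1}^qe_{\ell_i}^\theta(z_i,y_i)\Big].$$

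By (12), these vector-valued functions are orthogonal in $L^2(\mathbb Q^{\otimes q})$, with squared norms $\mathbb E[\rho\,\Gamma_{\boldsymbol\ell}(\rho)]$. They are centered for $\boldsymbol\ell\ne0$, and

$$h(\lambda)=\sum_{\boldsymbol\ell}\Gamma_{\boldsymbol\ell}(\lambda)\,\mathbb E_{\mathbb Q^{\otimes q}}\langle a,\Phi_{\boldsymbol\ell}\rangle.$$

Let $h_n$ be the sum over $|\boldsymbol\ell|\le n$. In the remaining terms we may subtract the mean of $a$. Since $\mathbb Q$ comes from an admissible oracle, Cauchy–Schwarz gives

$$|h-h_n|^2\le V(a)\sum_{|\boldsymbol\ell|>n}\Gamma_{\boldsymbol\ell}(\lambda)^2\,\mathbb E[\rho\,\Gamma_{\boldsymbol\ell}(\rho)].$$

Put $s=(\rho^2+(1-\rho^2)w^2)^{1/2}$, so that $|\rho|\le s\le\min\{1,|\rho|+|w|\}$. Fact 4 and Hölder's inequality give $|\rho\,\Gamma_{\boldsymbol\ell}(\rho)|\le\mathbb E_ws^{|\boldsymbol\ell|+1}$.

For $j\le q$, there are $\binom{q+j-1}j\le(2eq/j)^j$ indices of total degree $j$, and each has $\Gamma_{\boldsymbol\ell}(\lambda)^2\le1$. By (11), all indices of larger degree together contribute at most $3^q\,\mathbb Es^{q+2}$. The term $j=q+1$ of the claimed bound covers this contribution. ∎

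**Part (b), below the threshold.** Take $\theta=uv^\top$, with $u\in\mathbb S^{d_1-1}$ and $v\in\mathbb S^{d_2-1}$ independent and uniform. A coordinate of a uniform unit vector in $\mathbb R^m$ has $L^p$ norm at most $C\sqrt{p/m}$. Hence $|\rho|+|w|$ has $L^p$ norm at most $Cp/\sqrt d$. For $q\le c\sqrt d$, Lemma A.3 with $n=1$ gives

$$|h-h_1|^2\le\frac{V_0d}q\cdot\frac1{\sqrt d}\sum_{j\ge2}\Big(\frac{Cq}{\sqrt d}\Big)^j\le\frac{CV_0q}{\sqrt d}.$$

Since $|h-\psi|\le b(a)$, Lemma A.2 yields $b(a)\ge e^{-C_2}-(CV_0q/\sqrt d)^{1/2}$. This is at least $e^{-C_2}/2$ when $c$ is small.

**Part (b), above the threshold.** Let $q\ge\sqrt d$, and set $Q=q^2/d_1\ge d_2$. Take $n=\lceil B_*Q\rceil$ for a large constant $B_*$. If $n>q$, part (a) already gives $b(a)\ge e^{-C_2n}$.

Otherwise take $\theta=ue_1^\top$, with $u$ uniform. Now $|\rho|+|w|$ has $L^p$ norm at most $C\sqrt{p/d_1}$, and Lemma A.3 gives

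$$|h-h_n|^2\le\frac{V_0d}{q\sqrt{d_1}}\sum_{j>n}\Big(\frac{CQ}j\Big)^{j/2}\le V_0\sqrt Q\,(C/B_*)^{n/2}.$$

We used $d/(q\sqrt{d_1})=d_2/\sqrt Q\le\sqrt Q$. Since $\sqrt Q\le2^n$, a sufficiently large $B_*$ makes the right side at most $e^{-2C_2n}/4$. Lemma A.2 then gives $b(a)\ge e^{-C_2n}/2$.

In either case $b(a)\ge e^{-CQ}$. Together with (a), this proves $b(a)\ge e^{-Cq_*}$.

**Part (c).** Take $\theta=ue_1^\top$ and $\lambda=1/2$. Compare the joint law of $\theta$ and the observations with the product of the prior and $\mathbb Q^{\otimes q}$. By (11), (12) and Jensen's inequality, their relative entropy is at most $q\log3$.

Under the product law, $u$ is independent of $a$, and $\|ae_1\|\le B$. Thus $\mathbb Ee^{s\langle a,\theta\rangle}\le e^{s^2B^2/(2d_1)}$. The variational inequality for relative entropy gives, for $s>0$,

$$s\,h(1/2)\le q\log3+\frac{s^2B^2}{2d_1}.$$

Optimizing over $s$ yields $b(a)\ge\psi(1/2)-B\sqrt{2q\log3/d_1}$, which proves (c). ∎

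### A.6 Proof of Theorem 4.4

Write $g_t=\nabla F_r(x_t)$, $e_t=m_t-g_t$ and $\overline m_t=g_t+(1-\gamma)e_t$. By Theorem 3.1 and (3),

$$\mathbb E_ta_t=D_t\overline m_t,\qquad\Lambda^{-1/2}I\preceq D_t\preceq\epsilon^{-1}I.$$

Here $D_t$ is entrywise or right multiplication by $p_k(\mathcal W_t(g_t))$. The approximation error thus changes only a positive definite preconditioner. Young's inequality and (7) give

$$\langle g_t,\mathbb E_ta_t\rangle\ge\frac{\|g_t\|^2}{2\sqrt\Lambda}-\frac{\|e_t\|^2}{2\epsilon},\qquad\mathbb E_t\|a_t\|^2\le C\big(\|g_t\|^2+\|e_t\|^2+\gamma^2d/q\big). \tag{13}$$

The first-moment constraint set is convex and contains $g_{t+1}$, so projection cannot increase $\|e_{t+1}\|$. Use $\|u+v\|^2\le(1+\gamma)\|u\|^2+2\gamma^{-1}\|v\|^2$, Lemma A.1 and smoothness to obtain

$$\mathbb E_t\|e_{t+1}\|^2\le(1-\gamma)\|e_t\|^2+C\gamma^2d/q+2\gamma^{-1}L^2\eta^2\,\mathbb E_t\|a_t\|^2. \tag{14}$$

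Let $\mathsf G,\mathsf E,\mathsf A$ be the time averages of $\mathbb E\|g_t\|^2$, $\mathbb E\|e_t\|^2$ and $\mathbb E\|a_t\|^2$. They are finite because the states and directional estimates are bounded. Put $\mathsf B=(\gamma T)^{-1}+\gamma d/q$, and recall that $\eta=c_0\gamma$, with $c_0\le1$.

Sum (14), using $\|e_0\|\le G$. Then sum the descent inequality for $F_r$ and apply (13). With $C$ independent of $c_0$, we get

$$\mathsf E\le C(\mathsf B+c_0^2\mathsf A),\qquad\mathsf G\le C(\mathsf B/c_0+\mathsf E+c_0\mathsf A),\qquad\mathsf A\le C(\mathsf G+\mathsf E+\mathsf B).$$

These inequalities imply $\mathsf A\le C\mathsf B/c_0+Cc_0\mathsf A$. Fix $c_0$ small enough to absorb the last term. Then $\mathsf G\le C\mathsf B=2C\sqrt{d/(qT)}$.

For RMSProp, (13) holds without $e_t$ and with $\gamma=1$. Descent alone gives

$$\mathsf G\le C\big[(\eta T)^{-1}+\eta\mathsf G+\eta d/q\big],$$

and the same bound follows because $\eta\le c_0$. Finally, $\|\nabla F(x_t)\|^2\le2\|g_t\|^2+L_H^2r^4/2$. ∎

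## B EVALUATING THE CORRECTION

**Coordinatewise optimizers.** The polarization of a scalar monomial $g^j$ is the $j$-th elementary symmetric polynomial of the observations, divided by $\binom qj$. The usual recursion evaluates PSQ in $O(dq(k+1))$ arithmetic operations.

**Block means.** Suppose $m\ge\deg P$ divides $q$. We may polarize at the means of $m$ equal blocks of observations. Each mean has covariance $(m/q)\Sigma_r$, so Theorem 3.1 holds with the same $\tau$ and the same leading covariance. Theorems 4.1 and 4.4 are therefore unchanged.

**Muon.** Let $N_l$ be $\mathcal M_t$ evaluated at the $l$-th block mean. Set $W_\emptyset$ equal to the $d_2\times d_2$ identity. For nonempty $I\subseteq\{1,\dots,m\}$, define

$$W_I=\sum_{l\in I}N_lW_{I\setminus\{l\}}\quad(|I|\text{ odd}),\qquad W_I=\sum_{l\in I}N_l^\top W_{I\setminus\{l\}}\quad(|I|\text{ even}).$$

The polarization of $\mathcal M_t(\mathcal M_t^\top\mathcal M_t)^j$ is

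$$\frac{(m-2j-1)!}{m!}\sum_{|I|=2j+1}W_I.$$

The recursion uses at most $m2^m$ matrix products. When $m=2k+1$ divides $q$, this count is polynomial in the inverse of the relative bias $\vartheta^{k+1}$, with an exponent depending on $R/\epsilon$.
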